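# Equal-Size Cluster Construction for Hierarchical Federated Learning: A Polynomial-Time Constant-Factor Approximation under Metric Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**—Clustered federated learning splits $N$ clients into $K$ balanced clusters that aggregate synchronously inside and asynchronously across. Each cluster moves at the pace of its slowest member, and the clusters are usually built by heuristics. We give a deterministic polynomial-time algorithm that chooses both the clusters and their headers. When link delays form a metric and $K$ divides $N$, its mean cycle time is within an absolute constant of the optimum, for arbitrary computing and uplink times. Every cluster has exactly $N/K$ members, and $K$ is part of the input. The core result is a constant-factor approximation for partitioning a metric space into equal-size clusters with minimum sum of diameters. This answers the open question on capacitated sum-of-radii clustering for uniform capacities with no spare capacity. For other values of $N$, the guarantee holds against topologies that share clients to achieve exact balance. The constant is large and has not been optimized.

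**Index Terms**—*Hierarchical Federated Learning, Cluster Construction, Capacitated Clustering, Approximation Algorithms.*

## 1 Introduction

Federated learning (FL) trains a model on data that stay on client devices [2]. With many clients, the server becomes a bottleneck and slow devices hold back fast ones. The FedCH mechanism of Wang *et al.* [1] responds by arranging the clients in $K$ balanced clusters. One member of each cluster, its *header*, collects the updates of the others and reports to the server at the cluster's own pace.

The central design question in [1] is which clients to put together. It is answered there by alternating between assigning clients and replacing headers, with no approximation guarantee. We ask whether an efficient algorithm can always come within a constant factor of the smallest mean *cycle time*, where a cluster's cycle time is the time it needs for one update. There are three obstacles.

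1) *A cluster pays for its worst member.* Its cost is a radius, so it does not separate into costs of individual clients.

2) *Exact sizes have distant effects.* One surplus client may force a long chain of clusters to exchange members. For clusters of size two, the problem already contains minimum-cost metric perfect matching.

3) *Remainders recur at every scale.* Grouping nearby clients leaves remainders, and grouping those leaves new ones. Paying the optimal cost at each scale loses a logarithmic factor.

The underlying geometric problem is capacitated sum-of-radii clustering. Bandyapadhyay, Lochet and Saurabh [11, Question 1] ask whether it has a polynomial-time constant-factor approximation, even for uniform capacities. Equal-size clustering is the case in which the total capacity equals the number of points.

Our algorithm contracts a neighborhood whenever the remainders near its center add up to a whole cluster. It then builds short trees through the contracted regions and connects all remainders to these trees in one covering step. The contraction ensures that the total charge to each optimal cluster, over all scales, is proportional to its diameter. The contributions are as follows.

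1) We give a deterministic polynomial-time constant-factor approximation for equal-size clustering with minimum sum of diameters or radii. It works in every metric and for every $K$ dividing $N$, and violates neither the sizes nor $K$. To our knowledge it is the first such algorithm.

2) We extend it to FL topologies with metric link delays and arbitrary computing and uplink times, where each header must belong to its own cluster.

3) We prove the geometric result for arbitrary divisible weights. For every $N$ and $K$, this gives clusters of sizes $\lfloor N/K\rfloor$ and $\lceil N/K\rceil$ that compete with the best exactly balanced topology with shared clients.

We do not resolve the capacitated problem with spare capacity.

Section 2 discusses earlier work. Section 3 gives the model and the theorems. Section 4 develops the algorithm, Section 5 completes its analysis, and Section 6 concludes.

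## 2 Related Work

### 2.1 Hierarchical Federated Learning

Client-edge-cloud aggregation on a given hierarchy is analyzed in [3]. TiFL [4] groups clients into tiers by response time, and HFEL [5] optimizes edge association together with resource allocation. FedCH [1] uses clients as headers, accounts for pairwise link speeds and requires balanced clusters. We adopt these three features. Tyurin and Richtárik [6] determine the time complexity of stochastic optimization for given worker speeds, which motivates our objective.

### 2.2 Clustering with Size Constraints

Sum-of-radii clustering has polynomial-time constant-factor approximations without size constraints [7] and with lower bounds on sizes [8]. The related cellular clustering problem also has one [9]. The fair and balanced variants in [15] constrain the proportions of colors in a cluster, but not its size.

With capacities, constant factors are known in time exponential in $K$ [10]–[14]. In polynomial time, the exact tree partitioning algorithm of Goemans and Williamson [16] gives a factor $O(N/K)$ for equal sizes, and the standard route through tree embeddings [17] loses a logarithmic factor. A constant factor is known for the *maximum* radius [18].

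Several of our tools are borrowed. Growing and contracting neighborhoods follows [16], [19], [20]. Selecting a subtree by net value resembles the pruning in [21]. Lemma 3 adapts the primal-dual method of [7], [9], [22], and passing remainders up a tree appears in [18]. The new ingredients are the rule that triggers contraction and the proof that the subsequent covering step is cheap (Lemmas 1 and 5).

## 3 Preliminaries

### 3.1 System Model

Let $V$ be the set of $N$ clients. Client $i$ needs time $c_i\ge0$ for local training, and time $u_i\ge0$ to exchange a model with the server if it is a header. Transferring a model between clients $i$ and $j$ takes time $d(i,j)$. All inputs are rational.

**Assumption 1.** The delays $d$ are nonnegative, symmetric, zero on the diagonal, and satisfy the triangle inequality.

This holds, for example, when links are symmetric and models may be relayed along a fastest path. A cluster $C$ with header $h\in C$ has cycle time

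$$e(C,h)=u_h+\max_{i\in C}\{c_i+d(i,h)\}.\tag{1}$$

We write $\langle x\rangle=x-\lfloor x\rfloor$, and $B(v,r)$ for the closed ball of radius $r$ around $v$.

### 3.2 Cycle Time and Training Time

Suppose the clusters have equal size, and each returns the average of its members' independent stochastic gradients once per cycle. Let each client's gradient have variance at most $\sigma^2$. Let the global loss $F$ be $\beta$-smooth with initial gap $F_0$.

Treating clusters as workers, Malenia SGD [6] reaches $\mathbb E\|\nabla F\|^2\le\varepsilon$ in time

$$O\!\left(\frac{\beta F_0}{\varepsilon}\Big(\max_k e_k+\frac{\sigma^2}{N\varepsilon}\cdot\frac1K\sum_k e_k\Big)\right),\tag{2}$$

where $e_k$ is the cycle time of cluster $k$. A matching lower bound holds in the oracle model of [6]. For $\varepsilon\le\sigma^2/(NK)$, the second term dominates for every topology. We therefore minimize $\sum_k e_k$. Our proofs do not use Eq. (2).

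### 3.3 Problem Formulation

A *balanced topology* partitions $V$ into $K\le N$ clusters of sizes $\lfloor N/K\rfloor$ or $\lceil N/K\rceil$ and selects a header in each. Its cost is $\sum_k e_k$.

It is convenient to allow divisible weights. Given weights $a_v>0$ with total $a(V)=K$, a *split* is a matrix $z\ge0$ with

$$\sum_{k=1}^K z_{vk}=a_v\quad\forall v,\qquad \sum_{v\in V}z_{vk}=1\quad\forall k.$$

Its *supports* are the sets $\{v:z_{vk}>0\}$.

A *shared topology* is a split for the weights $a_v=K/N$, together with distinct headers, one from each support. Its cost is the sum of Eq. (1) over the supports. Let $\mathrm{OPT}_{\rm sh}$ be the least such cost. When $K$ divides $N$, every balanced topology is also a shared topology.

**Theorem 1.** *Under Assumption 1, a deterministic polynomial-time algorithm computes a balanced topology of cost at most $\gamma'\,\mathrm{OPT}_{\rm sh}$, where $\gamma'$ is an absolute constant. In particular, if $K$ divides $N$, its mean cycle time is at most $\gamma'$ times that of every balanced topology.*

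We derive this from a geometric statement.

**Theorem 2.** *Let $(V,d)$ satisfy Assumption 1, with positive rational weights whose total is an integer $K\le|V|$. Let $\Phi$ be the least sum of support diameters of a split. A deterministic polynomial-time algorithm computes a split whose support diameters sum to at most $\gamma\Phi$, where $\gamma$ is an absolute constant.*

## 4 Algorithm Design

Sections 4.1–4.4 describe the algorithm for Theorem 2. Section 4.5 converts its output into a topology.

We merge points at distance zero. If all weights are then integers, a split of cost zero is immediate. Otherwise $\Phi\ge d_{\min}$, the smallest positive distance.

For the analysis, fix an optimal split $z^*$ with supports $C_k^*$ of diameters $\Delta_k$. Suppose a set $Z$ contains or avoids each $C_k^*$ with $\Delta_k\le r$. Then

$$\langle a(Z)\rangle\le b_r(Z):=\sum_{v\in Z}\ \sum_{k:\Delta_k>r}z^*_{vk},\tag{3}$$

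because $a(Z)-b_r(Z)$ is an integer.

### 4.1 Contraction of Remainders

We maintain a partition of $V$ into *blocks*. Each block $X$ carries a nonnegative *load* congruent to $a(X)$ modulo one. Stage $j=0,1,\dots$ works at scale

$$t_j=(3/2)^j\,d_{\min}/K.$$

It uses the shortest-path distance $d_j\le d$ obtained by making movement inside each current block free.

---

**Algorithm 1** Contraction

Start with singleton blocks of load $\langle a_v\rangle$. While the total load is positive, perform the next stage $j$, measuring distances by $d_j$.

1. Call a block *dense* if the blocks within distance $t_j$ of it have total load at least one.
2. Choose a maximal set of dense blocks at pairwise distances greater than $2t_j$. These are the *seeds*.
3. Call a block *served* if it is within $2t_j$ of a seed.
4. Merge each seed with all blocks within $4t_j$ of it, uniting groups that overlap.
5. Give each new block the load $\langle p\rangle+q$, where $p$ and $q$ are the total loads of its served and unserved constituents.

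---

The total load is always an integer. Once $t_j\ge\operatorname{diam}V$, one stage reduces it to zero, so the number of stages is polynomial in the input length. All final blocks have integer weight.

Every dense block is served. We also have the following *padding property*: every point within $d_j$-distance $2t_j$ of a served block is merged with it at stage $j$.

Let $M_j$ be the total load at the start of stage $j$, and let $A_j$ be the load of the blocks served in that stage. Put $S=\sum_j t_jA_j$.

**Lemma 1.** *We have $S\le88\Phi$ and $\sum_jt_jM_j\le3S$.*

*Proof:* Since $M_j-M_{j+1}\le A_j$, we have $M_j\le\sum_{i\ge j}A_i$. Together with $\sum_{j\le i}t_j\le3t_i$, this gives the second claim.

Let $\mathcal I_j$ consist of the blocks that are unserved at stage $j$ and lie in a block served at stage $j+1$. Let $I_j$ be their total load. In step 5 we have $p\ge1$, so $\langle p\rangle\le p/2$. Hence

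$$A_{j+1}\le A_j/2+I_j.\tag{4}$$

Fix $j$ and write $t=t_j$. Call an optimal support *small* if its diameter is at most $t/2$. Join two blocks when they meet a common small support, and consider the resulting components.

A component $Z$ of load less than one has load exactly $\langle a(Z)\rangle$. By Eq. (3), such components have total load at most $|\{k:\Delta_k>t/2\}|$.

Among the blocks of $\mathcal I_j$ in the other components, choose a maximal subfamily at pairwise $d_j$-distances greater than $t$. None is dense. The number chosen is therefore at least the load of $\mathcal I_j$ in these components.

Let $Y$ be a chosen block. Its component has load at least one, so it extends beyond distance $t$ from $Y$. Take a shortest sequence of small supports, consecutive ones meeting a common block, that leads from $Y$ to a point at $d_j$-distance greater than $t/4$. These supports are distinct, none lies inside a single block, and their diameters sum to more than $t/4$.

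Each of them has a point within $t/4$ of $Y$. Thus two chosen blocks cannot use the same support, as their distance would be at most $t/4+t/2+t/4$.

Each of them also lies within $3t/4$ of $Y$. By the padding property, it lies inside one block after stage $j+1$. A support is therefore used for at most two values of $j$. It follows that

$$\sum_jt_jI_j\le\sum_k\Big(\sum_{j:\,t_j<2\Delta_k}t_j+8\Delta_k\Big)\le14\Phi.$$

Finally, $t_0A_0\le t_0K\le\Phi$, so Eq. (4) yields $S\le\Phi+\frac34S+21\Phi$. □

### 4.2 Backbone Construction

The merges define a hierarchy. Its *leaves* are the initial singletons, and its *nodes* are the blocks created in step 4. A node is distinct from its child even if the two have the same points.

For a node $X$, let $j(X)$ be its stage, let $t_X=t_{j(X)}$, and let $n_X\ge1$ be its number of seeds. For a leaf, put $t_X=0$. A child $Y$ of $X$ satisfies $t_Y\le\frac23t_X$. The $t_j$-neighborhoods of the seeds of stage $j$ are disjoint, and each has served load at least one. Hence

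$$\sum_Xn_Xt_X\le S.\tag{5}$$

**Spanning trees.** We build a spanning tree $G_X$ on the points of $X$ from the trees of its children. First add a shortest-path forest from the children to their nearest seeds, realizing each edge by a closest pair of points. Then add $n_X-1$ edges of length at most $4t_X$ to connect this forest. Such edges exist because $X$ is a union of overlapping balls of radius $4t_X$ in $d_{j(X)}$. Call all the added edges *new*.

For nonempty $P\subseteq X$, let $[P]$ be the smallest subtree of $G_X$ containing $P$, and let $L(P)$ be its length. The new edges of $[P]$ have total length at most

$$t_X(4|P|+12n_X).\tag{6}$$

Indeed, with the children contracted, $P$ is connected by its paths to the seeds, the $n_X-1$ connecting edges, and the paths from their ends to the seeds.

**Backbones.** Choose a nonempty $P_X\subseteq X$ maximizing $L(P)-15t_X|P|$, and let $\nu_X\ge-15t_X$ be the maximum. This amounts to choosing a subtree with a penalty per leaf, which dynamic programming on $G_X$ does in polynomial time. For every nonempty $P\subseteq X$, maximality gives

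$$L(P)\le\nu_X+15t_X|P|,\qquad L(P\cup P_X)\le L(P_X)+15t_X|P|.\tag{7}$$

In particular, every point of $X$ is within tree distance $15t_X$ of $[P_X]$.

A child of $X$ is *inner* if it meets $[P_X]$, and *outer* otherwise. For an inner child $Y$, let $P'_Y$ consist of $P_X\cap Y$ and the ends in $Y$ of the new edges of $[P_X]$. The *backbone* of a leaf is its single point. The backbone of a node is the tree

$$T_X=[P_X]\ \cup\bigcup_{Y\text{ inner}}\big(T_Y\cup[P'_Y\cup P_Y]\big).$$

**Regions and cells.** A *region* is a node that is either a final block or an outer child. The *family* of a region $Q$ consists of $Q$ and the nodes reached from it by repeatedly passing to inner children. Every node belongs to exactly one family.

The *cells* of $Q$ are those children of its family's nodes that are leaves or outer. They partition $Q$, and each node in the family is a union of cells. Every leaf or region that has a parent is a cell of exactly one region.

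Put $H(Y)=\operatorname{diam}Y+t_Y$. This quantity does not decrease from child to parent.

**Lemma 2.** *Summing over regions,*

$$\sum_Q\operatorname{len}(T_Q)\le630S,\qquad\sum_QH(Q)\le661S.$$

*If a cell $Y$ of $Q$ has parent $X$, then $H(Y)\le31t_X$, and every point of $Y$ is within $15t_X$ of $T_Q$.*

*Proof:* Fix a node $X$. In this proof, sums over $Y$ range over its inner children. Let $k_Y\ge|P'_Y|$ be $|P_X\cap Y|$ plus the number of new edges of $[P_X]$ incident with $Y$.

These edges form a tree on the inner children, so $\sum_Y(k_Y-2)=|P_X|-2$. Also, every $k_Y\ge2$ unless $|P_X|=1$. In either case,

$$\sum_Yt_Yk_Y\le2\sum_Yt_Y+\tfrac23t_X|P_X|.$$

Define $E_X=14t_X|P_X|+12n_Xt_X+30\sum_Yt_Y$. Applying Eq. (6) to the new edges and Eq. (7) inside each inner child gives

$$L(P_X)\le E_X+\sum_Y\nu_Y,\qquad \operatorname{len}(T_X)\le E_X+\sum_Y\operatorname{len}(T_Y).\tag{8}$$

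Put $\nu'_X=\nu_X+30t_X\ge0$. The first inequality implies

$$\nu'_X+t_X|P_X|\le42n_Xt_X+\sum_Y\nu'_Y.$$

Summing over nodes and using Eq. (5), we obtain $\sum_Xt_X|P_X|\le42S$. Therefore $\sum_XE_X\le(14\cdot42+12+30)S=630S$. The second inequality of Eq. (8) now bounds the backbone lengths. The bound on $\sum_QH(Q)$ follows from $\operatorname{diam}Q\le\operatorname{len}(T_Q)+30t_Q$.

For a cell $Y$ with parent $X$, the distance claim follows from $[P_X]\subseteq T_Q$. If $Y$ is a leaf, then $H(Y)=0$. Otherwise $G_Y$ is a subtree disjoint from $[P_X]$. All its points then have the same nearest vertex of $[P_X]$ in $G_X$, so $\operatorname{diam}Y\le30t_X$. □

### 4.3 Connecting Remainders to Backbones

Fix a vertex $x_Y\in T_Y$ for every leaf and region $Y$. For a cell $Y$ of $Q$, let $y_Y$ be a vertex of $T_Q$ nearest to $x_Y$ under $d$, and put

$$\delta_Y=d(x_Y,y_Y),\qquad m_Y=\langle a(Y)\rangle.$$

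A cell whose parent is created at stage $j$ is a block at the start of that stage, and its load is at least $m_Y$. Lemmas 1 and 2 therefore give

$$\sum_{\text{cells }Y}m_Y\delta_Y\le15\sum_jt_jM_j\le45S.\tag{9}$$

A *request* is a cell with $m_Y>0$ and $\delta_Y>0$. A set *covers* it if the set contains both $x_Y$ and $y_Y$. A *link* is a subset of $V$ together with a price that is at least its diameter. We cover the requests of all regions together, so different regions may share a link.

**Lemma 3.** *In polynomial time we can compute a number $\alpha_Y>0$ for each request, and a family of links, with the following properties. Write $\Gamma=\sum_Ym_Y\alpha_Y$.*

1) *The links have total price at most $6\Gamma$. Each request $Y$ is covered by a link of price at most $6\alpha_Y$.*

2) *For any ball $B(v,r)$ and any numbers $0\le\lambda_Y\le m_Y$ supported on the requests it covers,*

$$\sum_Y\lambda_Y\alpha_Y\le r\Big(1+\sum_Y\lambda_Y\Big).\tag{10}$$

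*Proof:* Consider the balls $B(v,r)$ with $r=d(v,v')>0$ for some $v'$. Raise all $\alpha_Y$ from zero at unit speed. A ball *opens* when

$$\sum_{Y\text{ covered}}m_Y(\alpha_Y-r)^+=r.$$

At that moment, freeze every request it covers. The left side thus never exceeds $r$, which proves Eq. (10) for these balls. Any other radius can be rounded down without changing the ball.

The *contributors* of an open ball are the covered requests with $\alpha_Y>r$. Scan the open balls by decreasing radius, and select a ball if it shares no contributor with one already selected. The selected radii sum to at most $\Gamma$. For each selected ball $B(v,r)$, output the link $B(v,3r)$ with price $6r$.

The ball that froze $Y$ opened at time $\alpha_Y$. It shares a contributor $Y'$ with a selected ball, possibly itself, whose radius $r'$ is at least as large. The corresponding link covers $Y$, and $r'<\alpha_{Y'}\le\alpha_Y$. □

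### 4.4 Forming the Clusters

Given a family of links, join two points at level $\rho$ if they share a link of price at most $\rho$. Let $\mu(\rho)$ be the sum of $\langle a(Z)\rangle$ over the components $Z$ at that level.

**Lemma 4.** *Suppose the links have total price $R$ and $\mu(\rho)=0$ for large $\rho$. In polynomial time we can compute a split whose support diameters sum to at most*

$$4R+\int_0^\infty\mu(\rho)\,d\rho.$$

*Proof:* Process the links by increasing price. For a link of price $r$, add a weightless *hub*. Join it by an edge of length $r/2$ to one point of the link in each current component that the link meets. This produces a forest whose distances dominate $d$. Root each tree at a point of $V$.

Work upward from the leaves. At a vertex $v$, pool its own weight with the remainders received from its children. Repeatedly remove one unit of weight to form a cluster, taking first the weight that originated farthest from $v$ in the tree. Pass the remainder, which is less than one, to the parent. Every tree has integer weight, so nothing remains at the roots.

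Let $p_v$ be the length of the longest edge from $v$ to a child. Let $\varphi_v$ be the largest distance from $v$ represented in its remainder. Empty maxima are zero. Measure the radius and mean distance of each cluster from the vertex where it forms.

The farthest weight in the pool is at distance at most $p_v+\sum_{c}\varphi_c$, summing over the children $c$ of $v$. In each later cluster, and in the remainder, the largest distance is at most the mean distance of the preceding cluster. Hence

$$\sum_{\text{clusters at }v}\text{radius}+\varphi_v\le p_v+\sum_c\varphi_c+\sum_{\text{clusters at }v}\text{mean distance}.$$

Summing over $v$ bounds the total radius by $\sum_vp_v+J$. Here $J$ is the sum over edges of length times transported weight. Clearly $\sum_vp_v\le R$, and the edges from hubs to their parents contribute at most $R/2$ to $J$.

Let $f(\rho)$ be the weight entering hubs of price greater than $\rho$. Deleting those hubs leaves the components at level $\rho$. Such a component $Z$ passes upward at most $\langle a(Z)\rangle$ plus the weight it receives from deleted hubs. Each hub passes upward less than one. Thus $f(\rho)$ is at most $\mu(\rho)$ plus the number of deleted hubs.

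The edges entering hubs therefore contribute $\frac12\int f\le\frac12(\int\mu+R)$ to $J$. The total radius is at most $2R+\frac12\int\mu$, and each diameter is at most twice the radius. □

---

**Algorithm 2** Computing a split

1. Run Algorithm 1, and construct the regions, cells and backbones.
2. Compute the links of Lemma 3.
3. For each region $Q$, add $Q$ as a link of price $H(Q)$. Add each edge of $T_Q$ as a link priced at its length.
4. Apply Lemma 4.

---

### 4.5 Rounding and Header Selection

*Proof of Theorem 1, assuming Theorem 2:* If $K=N$, singleton clusters are optimal, so let $K<N$. Define

$$D(i,j)=\max\{d(i,j),c_i,c_j\}\quad(i\ne j),\qquad D(i,i)=0.$$

This satisfies Assumption 1. Put $w(C)=\max\{\operatorname{diam}_dC,\max_{i\in C}c_i\}$, which is the $D$-diameter when $|C|\ge2$. For $h\in C$,

$$u_h+w(C)/2\le e(C,h)\le u_h+2w(C).\tag{11}$$

Apply Theorem 2 to $D$ with weights $K/N<1$. We obtain a split $z$ with supports $B_k$, each containing at least two clients. Writing $w_k=w(B_k)$, we have $\sum_kw_k\le2\gamma\,\mathrm{OPT}_{\rm sh}$.

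*Rounding.* The matrix $(N/K)z$ has row sums one and column sums $N/K$. By integrality of bipartite flows, we can compute a partition into sets $C_k\subseteq B_k$ of sizes $\lfloor N/K\rfloor$ or $\lceil N/K\rceil$.

*Choosing headers.* Use a minimum-cost matching to find distinct clients $h_k$ minimizing $\sum_k(u_{h_k}+D(h_k,B_k))$.

Let $\hat z$ be the split of an optimal shared topology. The matrix with entries $(N/K)\sum_vz_{vk}\hat z_{vl}$ is doubly stochastic, so its positive entries contain a perfect matching. Each $B_k$ is thereby matched to an optimal support that it meets. Giving $B_k$ the header of that support, and using Eq. (11), shows that

$$\sum_k\big(u_{h_k}+D(h_k,B_k)\big)\le2\,\mathrm{OPT}_{\rm sh}.$$

*Moving headers into their clusters.* Choose $q_k\in C_k$. Then $D(q_k,h_k)\le g_k:=w_k+D(h_k,B_k)$. The arcs $q_k\to h_k$ form disjoint paths and cycles.

Put each $h_k$ in the position formerly held by $q_k$. On each path, put the first client in the position vacated by the last. This permutes the clients and so preserves all sizes. By the triangle inequality, the $D$-distances between old and new occupants sum to at most $2\sum_kg_k$.

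The new clusters thus have total $w$-value at most $\sum_kw_k+4\sum_kg_k$. By Eq. (11), their cost is at most

$$\sum_ku_{h_k}+10\sum_kw_k+8\sum_kD(h_k,B_k)\le(20\gamma+16)\,\mathrm{OPT}_{\rm sh}.\qquad\square$$

## 5 Performance Analysis

### 5.1 Cost of the Covering Step

The main remaining task is to bound $\Gamma$. The optimal split need not respect our regions, so it does not directly supply a cover. We examine it near each request, at a scale proportional to the request's distance from its backbone. As in a Whitney decomposition, each location is then examined at no more than two scales per region.

**Lemma 5.** *We have $\Gamma\le76374\,S+362\,\Phi$.*

*Proof:* Let $Y$ be a cell of $Q$ with parent $X$. Call $Y$ *settled* if the block containing it is served at some stage $i$ with $j(X)\le i\le j(Q)$. Take the first such $i$ and put $\tau_Y=t_i$.

Cells with the same $i$ are disjoint, since a cell strictly below $Y$ in the hierarchy can settle only before stage $j(X)$. The load of $Y$ at stage $j(X)$ is at least $m_Y$. It is carried unchanged, as a summand, into the block served at stage $i$. Hence

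$$\sum_{Y\text{ settled}}m_Y\tau_Y\le S.\tag{12}$$

**Unsettled requests.** Let $\eta_Q$ be the sum of $m_Y$ over the unsettled cells of $Q$. The ball $B(x_Q,H(Q))$ covers every request of $Q$. By Eq. (10), the unsettled ones contribute at most $H(Q)(1+\eta_Q)$ to $\Gamma$.

When $Q$ is created, its load is at least $\eta_Q$. If $\eta_Q\ge1$, then $Q$ is served at the next stage and its parent is created there. Since $Q$ is then a cell, Lemma 2 gives $H(Q)\le31t_{j(Q)+1}$. Such regions therefore satisfy $\sum\eta_QH(Q)\le31S$. All unsettled requests contribute at most

$$2\cdot661S+31S=1353S.\tag{13}$$

**Settled requests.** For a settled request $Y$ of $Q$, let $s=s_Y$ be the integer power of two with $16s\le\delta_Y<32s$. Since $\delta_Y\le15\tau_Y$, we have $s<\tau_Y$.

The node containing $Y$ that is created when $Y$ settles belongs to the family of $Q$. By the padding property, it contains $B(x_Y,2s)$. Together with Lemma 2 and the triangle inequality, this gives two facts.

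- **(F1)** The ball $B(x_Y,2s)$ lies in $Q$. Every cell $Y'$ of $Q$ that meets it has $H(Y')\le31\tau_Y$.
- **(F2)** Every point of this ball has distance from $T_Q$ in $[14s,34s)$. For fixed $Q$, a point therefore lies in such balls for at most two values of $s$.

Consider the hypergraph on $V$ whose edges are the cells of $Q$ and the optimal supports of diameter at most $s$. Let $Z_Y$ be its component containing $x_Y$. We divide the settled requests into three types.

**Type 1: some cell $Y'$ of $Q$ with $H(Y')>s$ meets $B(x_Y,s)$.**

Assign $Y$ to one such $Y'$. The ball $B(x_{Y'},34H(Y'))$ covers $Y$, and by (F1) its radius is at most $1054\tau_Y$. Each such $Y'$ is itself a region. Applying Eq. (10) once for each $Y'$ bounds the contribution by

$$34\cdot661S+1054\sum_{\text{type 1}}m_Y\tau_Y.\tag{14}$$

**Type 2: $Y$ is not of type 1, and either $Z_Y\not\subseteq B(x_Y,s)$ or the cells $Y'$ of $Q$ in $Z_Y$ have $\sum m_{Y'}\ge1$.**

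Define the *items* of $Q$ as follows:

- each cell $Y'$ of $Q$, with value $H(Y')+m_{Y'}\delta_{Y'}$;
- each support $C_k^*$ contained in $Q$ but in no single cell of $Q$, with value $\Delta_k$.

A support can be an item only of the lowest region containing it. By Lemma 2 and Eq. (9), the items of all regions have total value at most $706S+\Phi$.

We claim that $B(x_Y,2s)$ contains items of $Q$ of total value at least $s$.

Suppose first that $Z_Y$ leaves $B(x_Y,s)$. Take a shortest sequence of intersecting hyperedges from $x_Y$ to a point outside this ball. Each member meets the ball and has diameter at most $s$, so it lies in $B(x_Y,2s)\subseteq Q$. Replace any support contained in a cell by that cell. The sequence is still a shortest one, so its members are distinct items in $B(x_Y,2s)$. Their diameters sum to more than $s$.

Otherwise $Z_Y\subseteq B(x_Y,s)$. Its cells have $\delta_{Y'}\ge15s$ and $\sum m_{Y'}\ge1$, which again proves the claim.

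For fixed $Q$ and $s$, choose a maximal set of type-2 requests whose points $x_Y$ are pairwise more than $4s$ apart. Their balls $B(x_Y,2s)$ are disjoint. By the claim and (F2), the sum of $s$ over all chosen requests, in all regions and at all scales, is at most $2(706S+\Phi)$.

The balls $B(x_Y,36s)$ around the chosen requests cover all type-2 requests with the same $Q$ and $s$. By Eq. (10), type 2 contributes at most

$$72(706S+\Phi)+36\sum_{\text{type 2}}m_Y\tau_Y.\tag{15}$$

**Type 3: all other settled requests.**

Here $Z_Y\subseteq B(x_Y,s)$ is a union of cells of $Q$ whose values $m_{Y'}$ sum to less than one. That sum equals $\langle a(Z_Y)\rangle$, so by Eq. (3) it is at most $b_s(Z_Y)$.

Divide $m_Y$ into *shares* among the pairs $(v,k)$ with $v\in Z_Y$ and $\Delta_k>s$, in proportion to $z^*_{vk}$. For fixed $Q$ and $s$, the sets $Z_Y$ are equal or disjoint, so a pair receives at most $z^*_{vk}$. By (F2), it receives at most $2z^*_{vk}$ from each region. We treat two kinds of shares separately.

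*Shares with $H(Q)\le\Delta_k$.* Assign these to the ball $B(x_Q,H(Q))$.

The regions containing $v$ with $H(Q)\le\Delta_k$ form an ascending chain $Q_1,\dots,Q_n$. Lemma 2 gives $H(Q_l)\le31t_{Q_{l+1}}$ for $l<n$. The numbers $t_{Q_l}$ are distinct scales, each at most $\Delta_k$. Therefore

$$\sum_lH(Q_l)\le\Delta_k+31\cdot3\Delta_k=94\Delta_k.$$

By Eq. (10), these shares contribute at most

$$\sum_QH(Q)+\sum_{v,k}2z^*_{vk}\cdot94\Delta_k\le661S+188\Phi.\tag{16}$$

*Shares with $H(Q)>\Delta_k$.* Assign these to the ball of radius $34\Delta_k$ around a fixed point of $C_k^*$. This ball covers $Y$, because $v\in C_k^*$, $d(v,x_Y)\le s$, $\delta_Y<32s$ and $s<\Delta_k$.

A pair $(v,k)$ receives such shares from at most one region. To see this, suppose it receives them from $Q$ and from a higher region $Q'$, the latter at scale $s'$. The cell $Y'$ of $Q'$ containing $v$ is $Q$ or an ancestor of $Q$. The request of $Q'$ is not of type 1, so

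$$H(Q)\le H(Y')\le s'<\Delta_k,$$

a contradiction.

The shares assigned to the ball of $C_k^*$ thus total at most $2\sum_vz^*_{vk}=2$. By Eq. (10), shares of this kind contribute at most $102\Phi$.

Adding this to Eqs. (13)–(16), and using Eq. (12), proves the lemma. □

### 5.2 Approximation Guarantee

*Proof of Theorem 2:* By Lemmas 2 and 3, the links in Algorithm 2 have total price

$$R\le1291S+6\Gamma.$$

To bound $\mu$, we define a flow. In every region $Q$, each cell $Y$ sends $m_Y$ from $x_Y$ directly to $y_Y$, and then along $T_Q$ to $x_Q$.

The total delivered to $x_Q$ is congruent to $a(Q)$ modulo one. If $Q$ has a parent, it sends a congruent amount onward as a cell. Otherwise $a(Q)$ is an integer. Similarly, a leaf $v$ sends $\langle a_v\rangle$ or has integer weight. Thus at every point $v$, outflow minus inflow is congruent to $a_v$ modulo one.

Fix $\rho$, and let $n(\rho)$ count the edges longer than $\rho$ in the backbones of regions, with multiplicity. Only these backbone edges can join different components at level $\rho$. A request $Y$ of $Q$ can join different components only if $H(Q)>\rho$ and $6\alpha_Y>\rho$. There are three kinds of components.

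1) At most $2n(\rho)$ components have a backbone edge crossing their boundary.

2) Any other component entered from outside by a request of $Q$ contains all of $T_Q$. There is at most one such component for each region with $H(Q)>\rho$.

3) Each remaining component $Z$ receives no flow from outside, so $\langle a(Z)\rangle$ is at most the flow leaving it along requests.

Bounding the fractional parts by one in the first two cases, we obtain

$$\mu(\rho)\le2n(\rho)+|\{Q:H(Q)>\rho\}|+\sum_{Y:\,6\alpha_Y>\rho}m_Y.$$

Hence $\mu$ vanishes for large $\rho$, and $\int\mu\le1921S+6\Gamma$. Lemma 4 returns a split of cost at most $7085S+30\Gamma$. By Lemmas 1 and 5, this is at most $\gamma\Phi$ with $\gamma=3\cdot10^8$.

The hierarchy has polynomially many nodes, and every step of Algorithm 2 is deterministic and runs in polynomial time. □

**Corollary 1.** *Partitioning $N=KU$ points of a metric space into $K$ clusters of exactly $U$ points has a deterministic polynomial-time $\gamma$-approximation for the sum of diameters, and a $2\gamma$-approximation for the sum of radii.*

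*Proof:* Apply Theorem 2 with weights $1/U$. Every equal-size partition is a split, and the rounding in Section 4.5 only shrinks the supports. A cluster's radius about any of its members is at most its diameter, and its radius about any center is at least half its diameter. □

### 5.3 Scope of the Guarantee

*Choosing the number of clusters.* Suppose the resource budgets allow a given set of divisors of $N$. Running the algorithm for each and keeping the smallest mean cycle time gives a $\gamma'$-approximation to the joint choice of $K$, clusters and headers.

*The role of the metric.* It is NP-complete to partition a graph into paths on three vertices [23]. Set $c=u=0$ and $N/K=3$. With delay one on edges and two on non-edges, exact optimization is therefore NP-hard. With a sufficiently large delay on non-edges, no constant factor is achievable unless P = NP. Thus Assumption 1 cannot simply be dropped.

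*Comparison with the objective of FedCH.* When $c=u=0$, the clustering objective in [1, Eq. (28)] is the sum of client-to-header delays. Even its exact minimizer can have a poor mean cycle time.

Take $K=U\ge3$ sites at mutual distance one, each holding $U-1$ clients. Add $U$ remote clients at distance $r\ge1$ from every site and $2r$ from each other. That objective is minimized only by giving each site one remote client, which has total cycle time $Ur$. Putting the remote clients together gives at most $2r+U-1$. The ratio tends to $U/2$ as $r$ grows.

*What is not proved.* If $K$ does not divide $N$, then $\mathrm{OPT}_{\rm sh}$ can greatly exceed the cost of the best balanced topology. Theorem 1 gives no constant ratio against the latter. We also treat delays as known and fixed. The proved constant is too large to predict practical performance, and we report no experiments.

## 6 Conclusion

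Under metric link delays, equal-size clusters and their headers can be chosen in polynomial time with mean cycle time within a constant factor of the optimum. The factor is independent of the number of clients, the number of clusters and the spread of their speeds. The same algorithm gives a constant-factor approximation for uniformly capacitated sum-of-radii clustering when there is no spare capacity. It remains open to handle spare capacity in polynomial time and to obtain a small constant.
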